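# ITERATED LOGARITHMIC CONVERGENCE OF FINITE ELEMENTS IN OPTIMAL CONTROL WITH BALL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The finite element method of Kraft and Larsson for quadratic/linear optimal control with ball constraints is studied in the absence of a constraint qualification. For each $k\ge1$ a problem with ten states, one control, constant coefficients, positive definite weights, and an analytic solution is constructed, for which the error in the goal functional has exact order $\ell_k(1/h)^{-5/2}$ on every mesh. Here $h$ is the largest step, $\ell_k$ is a $k$ times iterated logarithm, and the constants depend on $k$. The problem has a single feasible trajectory and no Lagrange multiplier. In a second example with constant coefficients, where only the control is constrained, regularization with a small parameter $\omega$ gives an $L^2$ error in the control of exact order $\ell_k(1/\omega)^{-5/4}$.

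## 1. INTRODUCTION

We consider the minimization of a quadratic goal functional subject to a linear system of ordinary differential equations, boundary conditions at both ends, and bounds on the Euclidean norms of the state and the control. Kraft and Larsson [9] introduced an adaptive finite element method for such problems. It extends their work on the unconstrained case [8] and builds on the dual weighted residuals approach of [1, 14]. Their analysis assumes that a Lagrange multiplier exists, and problems with semidefinite weights are first regularized. We ask what rate of convergence can be expected without the multiplier, and how fast the effect of the regularization disappears.

The answer is that no fixed iterate of the logarithm gives a general rate, even when all coefficients are constant and the solution is analytic. For each $k\ge1$ we construct a problem with ten states and one control such that
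$$
c\,\ell_k(1/h)^{-5/2}\le \mathcal J(x^*,u^*)-\mathcal J(x_h,u_h)\le C\,\ell_k(1/h)^{-5/2}
$$
on every mesh with largest step $h$. Here $\ell_k$ is the $k$-fold iterate of $1+\log^+ s$, and $c,C>0$ depend only on $k$. The number of elements needed to meet a tolerance is therefore a tower of $k$ exponentials, however the mesh is adapted. The example satisfies the assumptions on the data in [9], but it has only one feasible trajectory and no multiplier. Thus it does not contradict the theorems of [9]. It measures what is lost when their hypothesis is dropped. A second example has no state constraint and is strictly feasible. There the regularization used in [9, Section 5] converges at an iterated logarithmic rate.

Algebraic rates for time discretizations of state constrained problems are known under coercivity and regularity assumptions on the active constraints [5]. The distance from a nearly feasible trajectory to the feasible set has been studied mainly under inward pointing conditions. Even then a linear estimate can fail at corners [2]. In finite dimensions, error bounds without constraint qualifications are obtained by facial reduction [3]. They are of Hölder type for linear matrix inequalities [13] and symmetric cones [11], while the exponential cone can give a logarithmic bound [10, Example 4.20]. From these works we take the idea that each reduction step contributes one modulus of continuity, and that the moduli are composed.

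For Tikhonov regularization of control constrained problems, Hölder rates hold under source and measure conditions [4, 15]. For general data in a Hilbert space the convergence can be arbitrarily slow [6], and logarithmic rates are typical of exponentially ill-posed problems [7]. In our examples the data are finitely many numbers and the constraints are Euclidean balls. We have not found iterated logarithmic lower bounds for such problems in the literature.

The construction uses the circular form of the constraints in [9]. When a trajectory moves on a sphere, the normal of the constraint rotates. Hence the linearized constraint has variable coefficients although the data are constant. We arrange that it is a differential inequality of third order with leading coefficient $\sin^3t$. The multiples of $\pi$ are then irregular singular points, at which the adjoint equation has exponentially flat solutions, as is classical [16]. Each of these points turns a slack $\varepsilon$ in the constraint into a slack that is a power of $1/\log(1/\varepsilon)$. The first slack is supplied by the phase error of the finite element method.

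The article is organized in the following way. The main example is defined in Section 2. In Section 3 we determine how its optimal value depends on the radius of the state constraint. Section 4 contains the error estimate for the finite element method, and Section 5 treats regularization. Some open questions are collected in the last section.

## 2. AN OPTIMAL CONTROL PROBLEM

**2.1. Setting of the problem.** We use the problem class of [9, Section 2.1] with all target values equal to zero:
$$
\begin{aligned}
\text{Minimize}\quad&\mathcal J(x,u)=\tfrac12|x(0)|_{Q_0}^2+\tfrac12|x(T)|_{Q_T}^2+\tfrac12\int_0^T\big(|x|_Q^2+|u|_R^2\big)\,dt,\\
\text{such that}\quad&\dot x=Ax+Bu,\qquad I_0x(0)=x_0,\qquad I_Tx(T)=x_T,\\
&|u(t)|\le r_u,\qquad |x(t)|\le r_x,\qquad t\in[0,T].
\end{aligned}\tag{2.1}
$$
The weights are symmetric positive definite, and $I_0,I_T$ are diagonal matrices with entries $0$ and $1$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar product and norm, $|x|_Q^2=(x,Qx)$, and $\|\cdot\|$ for the norm of $L^2(0,T)$. Controls are taken in $L^2$. The results on (2.1) are the same for the $H^1$ controls of [9], since all our comparison controls are smooth.

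An integer $k\ge1$ is fixed throughout, and $T=k\pi$. The letters $c,C$ denote positive constants that depend only on $k$, and $a\asymp b$ means $cb\le a\le Cb$. The meaning of "small" also depends only on $k$.

**2.2. Iterated logarithms.** For $s,\varepsilon>0$ we define
$$
\ell_0(s)=s,\qquad \ell_{j+1}(s)=1+\max\{0,\log\ell_j(s)\},\qquad \tau_j(\varepsilon)=\ell_j(1/\varepsilon)^{-1/2}.
$$
For fixed $K,a>0$ and $s\ge1$ we have $\ell_1(Ks^a)\asymp\ell_1(s)$ and $\ell_1(s)\le Cs^a$. It follows that, for fixed $K,a,b>0$, $0\le j<k$, and $0<\varepsilon\le1$,
$$
\tau_k(K\varepsilon^a)\asymp\tau_k(\varepsilon),\qquad \tau_1(K\tau_j(\varepsilon))\asymp\tau_{j+1}(\varepsilon),\qquad \tau_j(\varepsilon)^a\le C\tau_k(\varepsilon)^b.\tag{2.2}
$$
In particular, every positive power of $\varepsilon$ is negligible compared with every power of $\tau_k(\varepsilon)$.

**2.3. The example.** The system consists of three decoupled parts. The controlled part is
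$$
\dot y_1=y_2,\quad \dot y_2=-y_1+y_3,\quad \dot y_3=y_4,\quad \dot y_4=u,\qquad y(0)=0.\tag{2.3}
$$
The second part is a pair of oscillators,
$$
\dot\gamma=(-\gamma_2,\gamma_1,-3\gamma_4,3\gamma_3),\qquad\gamma(0)=(1,0,1,0),
$$
with solution $\gamma=(\cos t,\sin t,\cos3t,\sin3t)$. The third part is a slow oscillator with a condition at each end,
$$
\dot e=\nu(e_2,-e_1),\qquad e_1(0)=0,\quad e_1(T)=1/\sqrt2,\qquad \nu=\frac3{4k}.
$$
Since $\nu T=3\pi/4$, its unique solution is $e=(\sin\nu t,\cos\nu t)$. We put
$$
G=\begin{bmatrix}2&0&0&0\\0&-2&0&0\\ 13/4&0&-5/4&0\\0&3/4&0&-1/4\end{bmatrix},\qquad H=(25I-G^{\mathrm T}G)^{1/2}.
$$
The squares of the entries of $G$ add up to less than $21$, so $H$ is positive definite. Along the solution,
$$
g(t):=G\gamma(t)=\big(2\cos t,\ -2\sin t,\ (2+5\sin^2t)\cos t,\ \sin^3t\big),\qquad g(t+\pi)=-g(t).
$$

The state variable is
$$
x=(\xi,e)\in\mathbb R^{10},\qquad \xi=(y-G\gamma,\ H\gamma)\in\mathbb R^8.
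$$
The map $(y,\gamma,e)\mapsto x$ is a linear isomorphism, and
$$
|x|^2=|y|^2-2(G\gamma,y)+25|\gamma|^2+|e|^2.\tag{2.4}
$$
Hence $\dot x=Ax+Bu$ with constant matrices. The boundary conditions prescribe the first nine components of $x(0)$ and the ninth component of $x(T)$, so they have the form required in (2.1). We choose
$$
r_x^2=51,\qquad r_u=1,\qquad Q=I,\qquad R=1,\qquad |x|_{Q_0}^2=|x|_{Q_T}^2=|y|^2+|\gamma|^2+|e|^2,
$$
and call the resulting problem $(\mathrm P_k)$.

For every solution of the state equation and the boundary conditions we have
$$
|x|^2=51+|y|^2-2(g,y),\tag{2.5}
$$
and $\mathcal J(x,u)=\mathcal J^*-D(u)$, where $\mathcal J^*=3+51T/2$ and
$$
D(u)=\int_0^T(g,y)\,dt-\tfrac12\|u\|^2-\tfrac12\|y\|^2-\tfrac12|y(T)|^2.\tag{2.6}
$$
The control $u^*=0$ gives $y=0$ and an analytic trajectory $x^*$ on the sphere $|x|=r_x$, with cost $\mathcal J^*$. We shall see that no other control is feasible.

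## 3. RELAXATION OF THE STATE CONSTRAINT

**3.1. A weight function.** We begin with an identity that takes the place of a facial reduction step.

**Lemma 3.1.** *There are a function $\lambda\in\mathcal C^1([0,\pi])$ and a number $\mu_0>0$ such that $\lambda(0)=\lambda(\pi)=0$,*
$$
\lambda(t)\ge c\,t\exp\big(-C(\pi-t)^{-2}\big),\qquad 0<t<\pi,\tag{3.1}
$$
*and every solution of* (2.3) *with $u\in L^2$ satisfies*
$$
\int_0^\pi\lambda(t)\,(g,y)(j\pi+t)\,dt=\tfrac23(-1)^j\mu_0\,y_1(j\pi),\qquad j=0,\dots,k-1.\tag{3.2}
$$

*Proof.* We shall not use the initial condition. Since $g(t+\pi)=-g(t)$, it therefore suffices to take $j=0$. With $w=y_1$ we have $y=(w,w',w''+w,w'''+w')$. Define
$$
Pw=w'\sin^3t+w\,(2-\sin^2t)\cos t .
$$
Differentiation gives
$$
(Pw)''+4Pw=w'''\sin^3t+w''(2+5\sin^2t)\cos t+w'(\sin^3t-2\sin t)+w(4+5\sin^2t)\cos t=(g,y).
$$
Let $\mu(t)=\exp(-1/\sin^2t)/\sin^4t$ and $\mu_0=\int_0^\pi\mu\,dt$. Then
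$$
\mu\,Pw=\frac d{dt}\Big(\frac{\exp(-1/\sin^2t)}{\sin t}\,w\Big),\qquad\text{so that}\qquad\int_0^\pi\mu\,Pw\,dt=0.
$$
This holds for every $w\in\mathcal C^1([0,\pi])$. Since $P\sin t=\sin2t$ and $P\cos t=\frac12+\frac32\cos2t$, we obtain
$$
\int_0^\pi\mu\sin2t\,dt=0,\qquad\int_0^\pi\mu\cos2t\,dt=-\tfrac13\mu_0.\tag{3.3}
$$
We set
$$
\lambda(t)=\tfrac12\int_t^\pi\mu(s)\sin2(s-t)\,ds,
$$
which vanishes at both ends. By variation of constants and $(Pw)(0)=2w(0)$,
$$
(Pw)(t)=2w(0)\cos2t+\tfrac12(Pw)'(0)\sin2t+\tfrac12\int_0^t(g,y)(s)\sin2(t-s)\,ds .
$$
Multiplying by $\mu$, integrating, and using (3.3) gives (3.2).

It remains to prove (3.1). Let $t=\pi-\sigma$ with $0<\sigma\le\pi/2$. The integrand defining $\lambda(t)$ is nonnegative. For $\sigma/4\le s-t\le\sigma/2$ it is at least $(\sigma/\pi)\exp(-\pi^2/\sigma^2)$. This proves (3.1) on $[\pi/2,\pi)$. For $0<t\le\pi/2$ we use (3.3) to write
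$$
\lambda(t)=\tfrac16\mu_0\sin2t+\tfrac12\int_0^t\mu(s)\sin2(t-s)\,ds .
$$
Both terms are nonnegative. The first is at least $ct$ on $(0,\pi/4]$, and the second is positive and continuous on $[\pi/4,\pi/2]$. □

**3.2. An upper bound for nearly feasible trajectories.** The constraint enters the next lemma only through weighted averages. This will be needed in Section 5.

**Lemma 3.2.** *Let $y$ solve* (2.3) *with $|u|\le8$, and assume that*
$$
\int_0^\pi\lambda(t)\big(|y|^2-2(g,y)\big)(j\pi+t)\,dt\le\varepsilon,\qquad j=0,\dots,k-1.\tag{3.4}
$$
*If $\varepsilon=0$, then $y=0$ and $u=0$. If $0<\varepsilon\le1$ and $\tau=\tau_k(\varepsilon)$, then*
$$
\int_0^T|(g,y)|\,dt\le C\big(\tau^{5/2}\|u\|+\tau^6\big).\tag{3.5}
$$

*Proof.* Let $\eta_j=\int_0^\pi\lambda(t)|y(j\pi+t)|^2dt$. By (3.2) and (3.4),
$$
\eta_j\le\varepsilon+C|y(j\pi)|.\tag{3.6}
$$
If $\varepsilon=0$, then $y(j\pi)=0$ implies that $y=0$ on $[j\pi,(j+1)\pi]$, and the first claim follows by induction.

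Now let $\varepsilon>0$. The function $y$ and its Lipschitz constant are bounded by $C$. Hence (3.5) is trivial unless $\varepsilon$ is small.

Suppose that $\eta_j\le\eta$, where $\eta$ is small. Put $\sigma=C_1\tau_1(\eta)$, with the constant $C_1$ so large that (3.1) gives $\lambda\ge c\eta^{1/2}$ on $[\eta^{1/4},\pi-\sigma]$. Since $y$ is bounded,
$$
\int_0^{\pi-\sigma}|y(j\pi+t)|^2\,dt\le C\eta^{1/4}+C\eta^{1/2}.
$$
If $|y|=M$ at some point of the interval of integration, then $|y|\ge M/2$ on a subinterval of length $cM$. Therefore
$$
|y(j\pi+t)|\le C\eta^{1/12},\qquad 0\le t\le\pi-\sigma.\tag{3.7}
$$
By Lipschitz continuity, $|y|\le C\tau_1(\eta)$ on all of $[j\pi,(j+1)\pi]$.

We have $\eta_0\le\varepsilon\le\tau_0(\varepsilon)$. If $\eta_j\le C\tau_j(\varepsilon)$, then the last estimate and (2.2) give $|y|\le C\tau_{j+1}(\varepsilon)$ on $[j\pi,(j+1)\pi]$. For $j+1<k$, (3.6) then gives $\eta_{j+1}\le C\tau_{j+1}(\varepsilon)$. Thus these bounds hold for all $j<k$ by induction. On the last interval we use (3.7) with $\eta=C\tau_{k-1}(\varepsilon)$, for which $\sigma\le C\tau$. In view of (2.2) we conclude that
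$$
|y|\le C\tau^6\quad\text{on }[0,T-\sigma].
$$

On $[T-\sigma,T]$ we integrate (2.3) and obtain
$$
|y_4|\le C\tau^6+\sigma^{1/2}\|u\|,\qquad |y_3|\le C\tau^6+\sigma^{3/2}\|u\|,\qquad (y_1^2+y_2^2)^{1/2}\le C\tau^6+\sigma^{5/2}\|u\|.
$$
Since $|g_4|\le\sigma^3$ there, we get $|(g,y)|\le C(\tau^6+\sigma^{3/2}\|u\|)$ on this interval. Integration gives (3.5). □

By (2.5), the case $\varepsilon=0$ shows that $(x^*,u^*)$ is the only feasible pair of $(\mathrm P_k)$, and hence its solution.

**3.3. Construction of nearly feasible trajectories.** We now show that (3.5) is sharp. The building block is a trajectory that starts just before $t=0$. It violates the constraint by an exponentially small amount, and afterwards it stays inside the ball with an algebraic margin.

**Lemma 3.3.** *For every small $\sigma>0$ the differential equations in* (2.3) *have a smooth solution $(y^\sigma,u^\sigma)$ on $\mathbb R$ that vanishes for $t\le-4\sigma$ and satisfies $|u^\sigma|+|\dot u^\sigma|+|\ddot u^\sigma|\le C$ and*
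$$
|y^\sigma|+|u^\sigma|\le\exp\big(-1/(100\sigma^2)\big),\qquad t\le-3\sigma,\tag{3.8a}
$$
$$
|y^\sigma|^2+|u^\sigma|^2\le C\,(g,y^\sigma),\qquad t\ge-3\sigma,\tag{3.8b}
$$
$$
(g,y^\sigma)\ge c\sigma^6,\qquad t\ge-\sigma,\tag{3.8c}
$$
$$
\int_{-3\sigma}^{-\sigma}(g,y^\sigma)\,dt\ge c\sigma^5.\tag{3.8d}
$$

*Proof.* Fix a nonzero smooth function $\psi$ with support in $(-2,-1)$, and let $\phi=\psi^4$. Then $(\phi')^2+(\phi'')^2\le C\phi$. Fix also a smooth $\chi$ with $0\le\chi\le1$, $\chi=0$ on $(-\infty,-4]$, and $\chi=1$ on $[-3,\infty)$. With $b=64\sigma^3$ we define
$$
Z_0(t)=\sigma^4\phi(t/\sigma),\qquad Z_1(t)=\int_0^\infty \exp(-s)\,Z_0(t+bs)\,ds,\qquad Z(t)=\chi(t/\sigma)Z_1(t).
$$
Then $Z\ge0$ is supported in $[-4\sigma,-\sigma]$, and $|Z^{(i)}|\le C\sigma^{4-i}$ for $0\le i\le4$. The required solution is
$$
y_1=\int_{-\infty}^tZ(s)\sin(t-s)\,ds,\quad y_2=\int_{-\infty}^tZ(s)\cos(t-s)\,ds,\quad y_3=Z,\quad y_4=Z',\quad u=Z''.
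$$
The bounds for $u,\dot u,\ddot u$ are immediate.

Integration by parts gives
$$
bZ_1'=Z_1-Z_0\le Z_1.\tag{3.9}
$$
In particular, $Z_1(t)=Z_1(-2\sigma)\exp((t+2\sigma)/b)$ for $t\le-2\sigma$. Hence $Z,Z',Z''$ are bounded by $C\sigma^{-2}\exp(-1/(64\sigma^2))$ for $t\le-3\sigma$, and (3.8a) follows for small $\sigma$.

For $t\ge-3\sigma$ we have $Z=Z_1$. Since $Z_0^2+(Z_0')^2+(Z_0'')^2\le CZ_0$, Jensen's inequality gives
$$
Z^2+(Z')^2+(Z'')^2\le CZ,\qquad t\ge-3\sigma.\tag{3.10}
$$
Let $M(t)=\int_{-\infty}^tZ\,ds$, so that $M\le C\sigma^5$, and let
$$
\alpha(t)=y_1\cos t-y_2\sin t=\int_{-\infty}^tZ(s)\sin(-s)\,ds\ge\tfrac12\sigma M(t).
$$
Then
$$
y_1^2+y_2^2\le M^2\le C\alpha.\tag{3.11}
$$
We have $(g,y)=2\alpha+g_3Z+g_4Z'$. On $[-3\sigma,-\sigma]$ the coefficients satisfy $g_3\ge3/2$ and $-b/2\le g_4\le0$, so (3.9) gives $g_4Z'\ge-Z/2$. For $t\ge-\sigma$ we have $Z=0$. Therefore
$$
(g,y)\ge2\alpha+Z,\qquad t\ge-3\sigma.\tag{3.12}
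$$
Together with (3.10) and (3.11) this proves (3.8b).

Finally, $\int Z_1\,dt=\int Z_0\,dt=\sigma^5\int\phi\,dt$, and only an exponentially small part of the first integral comes from $t\le-3\sigma$. Hence $\int_{-3\sigma}^{-\sigma}Z\,dt\ge c\sigma^5$, and $\alpha\ge c\sigma^6$ for $t\ge-\sigma$. Now (3.8c) and (3.8d) follow from (3.12). □

We place one block before each multiple of $\pi$, so that the margin of each block covers the violation of the next.

**Lemma 3.4.** *For every small $\varepsilon>0$ there is a smooth control $u$ with $|u|,|\dot u|,|\ddot u|\le1$ such that the solution of* (2.3) *satisfies*
$$
|y|^2+u^2\le2(g,y)+\varepsilon\quad\text{on }[0,T],\qquad D(u)\ge c\,\tau_k(\varepsilon)^5.\tag{3.13}
$$

*Proof.* Write $\tau_j=\tau_j(\varepsilon)$ and $\sigma_j=\tau_j/20$. For $j=1,\dots,k$ let
$$
(y^j,u^j)(t)=(-1)^j(y^{\sigma_j},u^{\sigma_j})(t-j\pi),\qquad f_j=(g,y^j),\qquad p_j=|y^j|^2+|u^j|^2.
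$$
These are solutions of (2.3), and $f_j(t)=(g,y^{\sigma_j})(t-j\pi)$. Let $W_j=[j\pi-4\sigma_j,\,j\pi-3\sigma_j]$, which is contained in $((j-1)\pi,j\pi)$. Outside $W_j$ we have $0\le p_j\le Cf_j$. On $W_j$, by (3.8a),
$$
|f_j|+p_j\le C\exp\big(-4\ell_j(1/\varepsilon)\big)\le C\ell_{j-1}(1/\varepsilon)^{-4}=C\tau_{j-1}^8 .
$$
For $j=1$ the right side is $C\varepsilon^4$. For $j\ge2$ we have $f_{j-1}\ge c\tau_{j-1}^6$ on $W_j$ by (3.8c). Hence $|f_j|+p_j\le f_{j-1}/2$ on $W_j$ when $\varepsilon$ is small.

Put $\hat y=\sum_jy^j$, $\hat u=\sum_ju^j$, and $f=\sum_jf_j=(g,\hat y)$. Outside $W_1$ the above estimates give $0\le\sum_jp_j\le Cf$. On $W_1$ only the first block is nonzero, and $|f|+p_1\le C\varepsilon^4$. Consequently,
$$
|\hat y|^2+\hat u^2\le k\sum_jp_j\le C(f+\varepsilon)\quad\text{on }[0,T].
$$
Moreover, (3.8d) for the last block gives
$$
F:=\int_0^Tf\,dt\ge c\tau_k^5-C\varepsilon^4\ge c\tau_k^5 .
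$$

We take $u=\kappa\hat u$ with a small constant $\kappa\in(0,1/2]$. Then the bounds for $u,\dot u,\ddot u$ hold, and
$$
|y|^2+u^2\le2\kappa(f+\varepsilon)\le2(g,y)+\varepsilon .
$$
Since $\|y\|+|y(T)|\le C\|u\|$ for solutions of (2.3), we also have
$$
D(u)\ge\kappa F-C\kappa^2\|\hat u\|^2\ge\kappa F-C\kappa^2(F+\varepsilon T).
$$
This is at least $c\tau_k^5$ when $\kappa$ and $\varepsilon$ are small. □

**3.4. The optimal value.** Let $V(\varepsilon)$ be the optimal value of $(\mathrm P_k)$ with $r_x^2=51$ replaced by $51+\varepsilon$.

**Theorem 3.5.** *Problem $(\mathrm P_k)$ has the unique feasible pair $(x^*,u^*)$. For small $\varepsilon>0$,*
$$
V(0)-V(\varepsilon)\asymp\ell_k(1/\varepsilon)^{-5/2}.
$$

*Proof.* Uniqueness was noted after Lemma 3.2. By (2.5) and (2.6), $V(0)-V(\varepsilon)$ is the supremum of $D(u)$ over all $|u|\le1$ with $|y|^2-2(g,y)\le\varepsilon$. The lower bound is Lemma 3.4. Every such $u$ satisfies (3.4) with $C\varepsilon$ in place of $\varepsilon$. With $\tau=\tau_k(\varepsilon)$, Lemma 3.2 and (2.2) give
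$$
D(u)\le C\big(\tau^{5/2}\|u\|+\tau^6\big)-\tfrac12\|u\|^2\le C\tau^5.\tag{3.14}
$$
This completes the proof. □

This result does not depend on a numerical method. If $r_x^2$ is known only to lie in $[51,51+\varepsilon]$, then no algorithm can guarantee the optimal value to within less than $c\,\ell_k(1/\varepsilon)^{-5/2}$.

## 4. THE DISCRETE OPTIMAL CONTROL PROBLEM

**4.1. The finite element method.** We recall the method of [9, Section 3]. Let $0=t_0<\dots<t_N=T$ be an arbitrary mesh with intervals $J_n=(t_{n-1},t_n)$, steps $h_n$, and midpoints $\bar t_n$. We put
$$
h=\max_nh_n,\qquad\varepsilon_h=\sum_{n=1}^Nh_n^3,\qquad\text{so that}\qquad h^3\le\varepsilon_h\le Th^2.\tag{4.1}
$$
The control $u_h$ is continuous and piecewise linear. The state $x_h$ has a constant value $X_n$ on $J_n$, and separate end values $X_0$ and $X_{N+1}$. These are used in the boundary conditions and in the end terms of $\mathcal J$. To treat all values alike we set $h_0=h_{N+1}=0$, $J_0=\{0\}$, $J_{N+1}=\{T\}$, $\bar t_0=0$, and $\bar t_{N+1}=T$.

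With the continuous piecewise linear nodal basis functions $\varphi_n$, the discrete state equation is
$$
X_{n+1}-X_n=\int_0^T(Ax_h+Bu_h)\varphi_n\,dt,\qquad n=0,\dots,N.\tag{4.2}
$$
A *discrete trajectory* is a solution of (4.2) with $I_0X_0=x_0$ and $I_TX_{N+1}=x_T$. The discrete problem is to minimize $\mathcal J(x_h,u_h)$ over the discrete trajectories with $|u_h|\le r_u$ and $|X_n|\le r_x$, $n=0,\dots,N+1$. The variational inequalities [9, (3.1)] are its optimality conditions.

Let $\Pi$ denote the $L^2$ projection onto piecewise constants. By introducing $\tilde x(t)=X_0+\int_0^t(Ax_h+Bu_h)\,ds$ we see that (4.2) is equivalent to
$$
\dot{\tilde x}=A\Pi\tilde x+Bu_h,\qquad x_h=\Pi\tilde x,\qquad X_0=\tilde x(0),\qquad X_{N+1}=\tilde x(T).\tag{4.3}
$$
Indeed, for any $\tilde x\in H^1$ the differences between consecutive terms of the sequence formed by $\tilde x(0)$, the element means, and $\tilde x(T)$ are the integrals $\int_0^T\dot{\tilde x}\varphi_n\,dt$.

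The scheme commutes with linear changes of variables. For $(\mathrm P_k)$ it therefore splits into the three parts of Subsection 2.3. We denote the corresponding parts of $X_n$ by $Y_n,\Gamma_n,E_n$.

**4.2. Slack and consistency.** The first lemma shows that every mesh relaxes the state constraint.

**Lemma 4.1.** *On every mesh the values $\Gamma_n$ and $E_n$ are uniquely determined and independent of the control. They satisfy $|E_0-e(0)|\le C\varepsilon_h$ and*
$$
|\Gamma_n|^2\le2,\qquad|E_n|^2\le1-c(\varepsilon_h+h_n^2),\qquad n=0,\dots,N+1.\tag{4.4}
$$

*Proof.* For an uncontrolled oscillator with frequency $\beta$, the function $\tilde x$ in (4.3) is piecewise linear and the scheme is the implicit midpoint rule. Step $n$ is a rotation through the angle $2\arctan(\beta h_n/2)$. The element mean is the midpoint of the chord, so its squared norm is that of the nodal values divided by $1+\beta^2h_n^2/4$. This proves the claims for $\Gamma_n$.

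For the slow oscillator we have $E_0=(0,\rho)$ for some $\rho$, and the total angle is
$$
\sum_{n=1}^N2\arctan(\nu h_n/2)=\frac{3\pi}4-\Delta .
$$
Since $\nu h_n\le3\pi/4$, we have $\Delta\asymp\varepsilon_h$. By subadditivity of the arctangent, the total angle is at least $2\arctan(3\pi/8)>\pi/2$. Hence $0<\Delta<\pi/4$. The final condition $\rho\sin(3\pi/4-\Delta)=1/\sqrt2$ gives
$$
\rho=\frac1{\cos\Delta+\sin\Delta},\qquad |E_n|^2=\frac1{(1+\sin2\Delta)(1+\nu^2h_n^2/4)} .
$$
The remaining claims follow. □

By (2.4) and (4.4), the choice $u_h=0$, $Y_n=0$ satisfies all inequality constraints strictly, and its cost is at most
$$
\mathcal J^*-c\,\varepsilon_h.\tag{4.5}
$$
The discrete problem is strictly convex, so it has a unique minimizer on every mesh. A finite-dimensional convex program with finite optimal value has multipliers if some feasible point satisfies its nonaffine inequality constraints strictly [12, Theorem 28.2]. Thus [9, (3.1)] has a solution, and by convexity its state and control are this minimizer.

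**Lemma 4.2.** *Let $h$ be small and $|u_h|\le1$. Then there is a unique discrete trajectory with control $u_h$, and the following holds.*

(a) *If $x$ solves the state equation and the boundary conditions with control $u_h$, then $|X_n-x(t)|\le Ch$ for $t\in J_n$, $n=0,\dots,N+1$. Hence*
$$
|\mathcal J(x_h,u_h)-\mathcal J^*+D(u_h)|\le Ch.\tag{4.6}
$$

(b) *Let $u_h$ be the nodal interpolant of a function $u$ with $|u|,|\dot u|,|\ddot u|\le1$. If $x$ is the corresponding solution with control $u$, then*
$$
|X_n-x(\bar t_n)|\le C(\varepsilon_h+h_n^2),\qquad n=0,\dots,N+1.
$$

*Proof.* If $\dot d=A\Pi d+f$, then $m_n=\max_{[0,t_n]}|d|$ satisfies
$$
m_n\le|d(0)|+\|f\|_{L^1}+C\sum_{i\le n}h_im_i .
$$
For small $h$ the discrete Gronwall lemma gives
$$
\max|d|\le C\big(|d(0)|+\|f\|_{L^1}\big).\tag{4.7}
$$
The discrete initial value problem is a square linear system, so (4.7) implies that it is uniquely solvable. The initial value is determined by Lemma 4.1.

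The error $d=\tilde x-x$ satisfies $|d(0)|\le C\varepsilon_h$ and
$$
\dot d=A\Pi d+A(\Pi x-x)+B(u_h-u),
$$
where $u=u_h$ in case (a). Since $|\Pi x-x|\le Ch_n$ on $J_n$, (a) follows from (4.7).

For (b), let $\zeta(t)=\int_0^t(\Pi x-x)\,ds$. This function vanishes at the nodes, and $|\zeta|\le Ch_n^2$ on $J_n$. The function $d_1=d-A\zeta$ satisfies
$$
\dot d_1=A\Pi d_1+A\Pi A\zeta+B(u_h-u).
$$
The last two terms have $L^1$ norm at most $C\varepsilon_h$, so $\max|d_1|\le C\varepsilon_h$. Finally, $|\Pi x-x(\bar t_n)|\le Ch_n^2$ on $J_n$, because $\ddot x$ is bounded. □

**4.3. The error in the goal functional.** We can now prove the main result.

**Theorem 4.3.** *Let $(x_h,u_h)$ be the finite element solution of $(\mathrm P_k)$ on any mesh with largest step $h$. Then*
$$
\mathcal J(x^*,u^*)-\mathcal J(x_h,u_h)\asymp\ell_k(1/h)^{-5/2}.\tag{4.8}
$$
*If $h$ is small, then also*
$$
\|u^*-u_h\|\asymp\ell_k(1/h)^{-5/4}.\tag{4.9}
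$$
*The constants and the threshold for $h$ depend only on $k$.*

*Proof.* If $h$ is bounded below by a constant, then the error in (4.8) lies between $ch^3$ and $\mathcal J^*$ by (4.5), and (4.8) follows. We may therefore assume that $h$ is small. Put $\tau=\tau_k(h)$. By (2.2) and (4.1) we have $\tau\asymp\tau_k(\varepsilon_h)$ and $h\le C\tau^6$.

For the lower bound, take $u$ and $y$ from Lemma 3.4 with $\varepsilon=\varepsilon_h$. Let $v_h$ be the nodal interpolant of $u$, and let $Y_n,\Gamma_n,E_n$ be the discrete trajectory with control $v_h$. For $0<\kappa\le1$ the control $\kappa v_h$ gives the values $\kappa Y_n,\Gamma_n,E_n$. By Lemma 4.2(b) and (3.13),
$$
\begin{aligned}
|\kappa Y_n|^2-2(G\Gamma_n,\kappa Y_n)&\le\kappa\big(|Y_n|^2-2(G\Gamma_n,Y_n)\big)\\
&\le\kappa\big(|y|^2-2(g,y)\big)(\bar t_n)+C\kappa(\varepsilon_h+h_n^2)\le C\kappa(\varepsilon_h+h_n^2).
\end{aligned}
$$
By (2.4) and (4.4), the squared norm of the state is therefore at most
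$$
51+(C\kappa-c)(\varepsilon_h+h_n^2),\qquad n=0,\dots,N+1.
$$
We fix $\kappa$ so small that $C\kappa\le c$. Then $\kappa v_h$ is feasible for the discrete problem. Since $D$ is concave with $D(0)=0$, and $|v_h-u|\le Ch^2$, the estimate (4.6) gives
$$
\mathcal J^*-\mathcal J(x_h,u_h)\ge D(\kappa v_h)-Ch\ge\kappa D(u)-Ch\ge c\tau^5.
$$

For the upper bound, let $x$ be the exact trajectory with the optimal discrete control $u_h$. By Lemma 4.2(a) we have $|x|^2\le51+Ch$. Hence (3.4) holds with $\varepsilon=Ch$. Using (4.6) and arguing as in (3.14), we obtain
$$
c\tau^5\le\mathcal J^*-\mathcal J(x_h,u_h)\le C\tau^{5/2}\|u_h\|+C\tau^6-\tfrac12\|u_h\|^2.
$$
For small $h$ the term $C\tau^6$ is at most half of the left side. It follows that $\|u_h\|\asymp\tau^{5/2}$, which is (4.9). The right side is then at most $C\tau^5$, which completes the proof of (4.8). □

**4.4. Consequences for adaptive algorithms.** A mesh with $N$ elements has $h\ge T/N$, with equality for the uniform mesh. This gives the following corollary.

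**Corollary 4.4.** *For $(\mathrm P_k)$, the error in the goal functional is at least $c\,\ell_k(N)^{-5/2}$ on every mesh with $N$ elements, and at most $C\ell_k(N)^{-5/2}$ on the uniform mesh. In particular, an error below a small tolerance $\mathrm{TOL}$ requires*
$$
N\ge\underbrace{\exp\cdots\exp}_{k}\big(c\,\mathrm{TOL}^{-2/5}\big).
$$

The estimator in [9, Subsection 4.5] replaces the exact solution by a solution on a finer mesh. Such a replacement is usually justified by assuming that refinement reduces the error by a fixed factor $\theta<1$. For $(\mathrm P_k)$ this assumption fails, for the error in the goal functional, along every sequence of meshes with $N_{i+1}/N_i$ bounded. Indeed, it would give errors of order $\theta^i$, whereas the corollary bounds them below by a positive multiple of $i^{-5/2}$.

We finally check that $(\mathrm P_k)$ has no multiplier in the sense of [9]. Suppose that the variational inequalities [9, (2.4)] had a solution with multiplier $z\in H^1$. By convexity, $(x^*,u^*)$ would minimize the Lagrangian $\mathcal L(\cdot,\cdot,z)$ under the boundary conditions and the inequality constraints. The pair $(x_h,u_h)$ is admissible in this minimization. With the nodal interpolant $z^I$ of $z$, equation (4.2) would then give
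$$
\mathcal J^*\le\mathcal L(x_h,u_h,z)=\mathcal J(x_h,u_h)-\int_0^T(Ax_h+Bu_h,\,z-z^I)\,dt\le\mathcal J(x_h,u_h)+Ch\|\dot z\|,
$$
in contradiction to (4.8).

## 5. A REGULARIZED PROBLEM

The numerical examples in [9] have semidefinite weights and constraints on the control only. They are regularized by adding $\omega$ times the squares of states and controls to the integrand. We show that the same rates occur in this setting.

Let $\xi\in\mathbb R^8$ be as in Subsection 2.3, driven by the scalar control $u$. We add a state $q\in\mathbb R^8$ and a control $v\in\mathbb R^8$, and write $U=(v,u)$. Problem $(\mathrm R_k)$ is:
$$
\begin{aligned}
\text{Minimize}\quad&\mathcal J_\omega(U)=\tfrac12\|q\|^2+\tfrac\omega2\big(\|\xi\|^2+\|q\|^2+\|U\|^2\big),\\
\text{such that}\quad&\dot q=v-\xi,\qquad q(0)=0,\qquad |U(t)|^2\le50.
\end{aligned}
$$
It has sixteen states, nine controls, constant coefficients, and a prescribed initial state. The control $U=0$ is strictly feasible. For $\omega>0$ the functional is strongly convex, so there is a unique minimizer $U_\omega$. As in (2.5),
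$$
|\xi|^2=50+|y|^2-2(g,y).\tag{5.1}
$$

**Theorem 5.1.** *For $\omega=0$, problem $(\mathrm R_k)$ has a unique minimizer $U_0$, which is a trigonometric polynomial. For small $\omega>0$,*
$$
\|U_\omega-U_0\|\asymp\ell_k(1/\omega)^{-5/4}.
$$

*Proof.* The control $U_0=(v_0,0)$ with $v_0=(-G\gamma,H\gamma)$ is feasible and gives $q=0$. Conversely, $q=0$ implies $v=\xi$ and hence $|\xi|^2\le50$. By (5.1) and Lemma 3.2 this forces $y=0$ and $u=0$. Thus $U_0$ is the unique minimizer for $\omega=0$.

Let $\omega>0$ be small, and put $\tau=\tau_k(\omega)$. We have $\mathcal J_\omega(U_0)=50T\omega$. Define
$$
\Phi(U)=\frac{\mathcal J_\omega(U_0)-\mathcal J_\omega(U)}\omega=50T-\tfrac12\big(\|\xi\|^2+\|v\|^2+\|u\|^2\big)-\frac{1+\omega}{2\omega}\|q\|^2.
$$
The control $U_\omega$ maximizes $\Phi$, and strong convexity gives
$$
\Phi(U_\omega)\ge\tfrac12\|U_\omega-U_0\|^2.\tag{5.2}
$$

For a second lower bound, take $u$ from Lemma 3.4 with $\varepsilon=\omega$, and let $v=(1-\omega)\xi$. We have $|\xi|^2\ge|H\gamma|^2\ge1$. Hence (3.13) and (5.1) give
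$$
|v|^2+u^2\le|\xi|^2+u^2-\omega|\xi|^2\le50,
$$
so this control is feasible. Moreover $|q|\le C\omega$. Therefore
$$
\Phi(U_\omega)\ge50T-\|\xi\|^2-\tfrac12\|u\|^2-C\omega\ge2D(u)-C\omega\ge c\tau^5.\tag{5.3}
$$

From now on $\xi,y,q,v,u$ belong to the minimizer $U_\omega$. The functions $\xi,\dot\xi,\dot q$ are bounded by $C$, and $|u|\le8$. From $\mathcal J_\omega(U_\omega)\le50T\omega$ we get
$$
\|q\|\le C\omega^{1/2},\qquad|q(T)|\le(2\|q\|\,\|\dot q\|)^{1/2}\le C\omega^{1/4}.
$$
Since $v=\xi+\dot q$, we have
$$
|\xi|^2+2(\xi,\dot q)\le|v|^2\le50,\tag{5.4}
$$
and hence $|y|^2-2(g,y)\le-2(\xi,\dot q)$. We multiply this inequality by $\lambda(t-j\pi)$ and integrate by parts over $[j\pi,(j+1)\pi]$. There are no boundary terms, so (3.4) holds with $\varepsilon=C\omega^{1/2}$.

Integration by parts also gives $\big|\int_0^T(\xi,\dot q)\,dt\big|\le C\omega^{1/4}$. By the first inequality in (5.4), followed by (5.1), Lemma 3.2, and (2.2),
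$$
\Phi(U_\omega)\le50T-\|\xi\|^2+C\omega^{1/4}\le2\int_0^T(g,y)\,dt+C\omega^{1/4}\le C\big(\tau^{5/2}\|U_\omega-U_0\|+\tau^6\big).
$$
In the last step we used $\|u\|\le\|U_\omega-U_0\|$. Comparison with (5.2) gives $\|U_\omega-U_0\|\le C\tau^{5/2}$. Comparison with (5.3) gives $\|U_\omega-U_0\|\ge c\tau^{5/2}$ for small $\omega$. □

## 6. CONCLUSIONS

Constant coefficients, positive definite weights, and an analytic solution do not ensure a useful rate of convergence for the finite element method with ball constraints. Without a multiplier, the error can be of exact order $\ell_k(1/h)^{-5/2}$ for any prescribed $k$, in fixed dimension, and mesh adaptation then gains at most a constant factor in the error. When only the control is constrained, the error in the control caused by regularization can decay at a similar rate, although the unregularized problem has a unique analytic solution.

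The number of logarithms in the examples equals $T/\pi$, and we have not tracked how the constants depend on it. We do not know whether a single problem with constant coefficients can converge more slowly than every iterated logarithm. The construction relies on a rotating normal, and it leaves open whether the same hierarchy of rates occurs for box constraints with constant data.
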